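# Sharp sample size requirements for graph selection by ℓ₁-penalized log-determinant divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recovering the graph of a $p$-dimensional Gaussian Markov random field with the $\ell_1$-penalized log-determinant estimator, or graphical Lasso. Ravikumar, Wainwright, Raskutti and Yu gave sufficient conditions for recovery in terms of the maximum degree $d$, an incoherence parameter $\alpha$, the minimum edge weight $\theta_{\min}$, and two operator norms $K_{\Sigma^*}$ and $K_{\Gamma^*}$. They asked for a converse that holds for every choice of the regularization parameter. We prove such a converse and show that it is sharp in all of these parameters at once. Over a wide parameter range, the worst-case sample size of the estimator is of order
$$\Big(\frac{K_{\Sigma^*}K_{\Gamma^*}\,d}{\alpha^2}+\frac{K_{\Gamma^*}}{\alpha\,\theta_{\min}}\Big)^2\log p .$$
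In particular, there are incoherent models with $\alpha=1/2$, bounded degree, bounded $K_{\Gamma^*}$ and edge weights bounded away from zero on which the entire regularization path misses the true graph unless $n>p^{2-\varepsilon}$. A linear program recovers the same graphs from $O(\log p)$ samples, and the exponent $2$ is the largest possible. The converse also shows that the dependence $\alpha^{-2}$ in the original theorem is false, and that $\alpha^{-4}$ is the correct order.

## 1 Introduction

A standard way to estimate the graph of a Gaussian Markov random field is to minimize the negative log-likelihood plus an $\ell_1$ penalty on the concentration matrix [16, 5]. The usual justification for doing so when $p\gg n$ is the analysis of Ravikumar et al. [13]. Their main assumption is an incoherence condition, with parameter $\alpha$, on the Hessian of the log-determinant. For Gaussian data with variances at most one, they state that the graph is recovered once
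$$n\gtrsim\frac1{\alpha^2}\Big(d^2\max\{K_{\Sigma^*}^2K_{\Gamma^*}^2,\;K_{\Sigma^*}^6K_{\Gamma^*}^4\}+\frac{K_{\Gamma^*}^2}{\theta_{\min}^2}\Big)\log p. \tag{1}$$
Here $K_{\Sigma^*}$ is the $\ell_\infty$-operator norm of the covariance, and $K_{\Gamma^*}$ is that of the inverse of a block of the Hessian. The result is often summarized by saying that incoherence and $d^2\log p$ samples suffice. The authors of [13] doubted that their dependence on the remaining parameters was sharp, and they posed the problem of proving failure for all regularization parameters when $n$ is too small.

Later work has mostly concerned sufficient conditions. Cai et al. [2] and Loh and Wainwright [10] removed the incoherence assumption by changing the estimator. The work closest to ours is that of Graczyk et al. [6], who sharpened the guarantee for the graphical Lasso itself. They also found that one step in the proof of (1) loses a factor $1+8/\alpha$, so that the argument supports $\alpha^{-4}$ rather than $\alpha^{-2}$ in the first term. A gap in a proof does not decide whether the statement is true.

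The known negative results are of other kinds. Meinshausen [11] and Heinävaara et al. [7] studied inconsistency when incoherence fails. Kelner et al. [8] observed in experiments that the graphical Lasso needs polynomially many samples on some ill-conditioned models, such as long paths. Information-theoretic bounds [15] apply to all methods, so they cannot detect a weakness of one estimator. For the Lasso in linear regression, which underlies neighborhood selection [12], Wainwright [14] proved a sharp converse. We know of no analogue for the log-determinant estimator that accounts for $K_{\Sigma^*}$, $K_{\Gamma^*}$ and $\alpha$.

This paper supplies one. Our main result is a lower bound on the sample size that holds even if the penalty is chosen with knowledge of both the data and the true graph. It matches a sufficient condition, due in substance to [6], up to a constant factor. It follows that the factor involving $K_{\Sigma^*}$ cannot be dropped from (1): incoherent models of bounded degree can require nearly $p^2$ samples. The reason is that incoherence controls the bias of the estimator only to first order in the penalty. We construct models in which the second-order bias is as large as the parameters allow and creates a false edge.

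Section 2 sets up the problem, and Section 3 states the results and their consequences. Section 4 contains the construction and the proofs of the theorems. Two lemmas are proved in the appendices.

**Notation.** For a matrix $Y$, we write $\|Y\|_\infty=\max_{x,y}|Y_{xy}|$ and $|||Y|||_\infty=\max_x\sum_y|Y_{xy}|$. The entries of $Y$ indexed by a set $S$ of pairs are denoted $Y_S$. The coordinate vectors are $e_x$, the all-ones vector is $\mathbf 1$, and $[N]=\{1,\dots,N\}$. The symbols $\le$ and $|\cdot|$ act entrywise on vectors and matrices.

## 2 Background and problem set-up

### 2.1 The estimator

We observe $n$ independent samples from $N(0,\Sigma^*)$ on $\mathbb R^p$, where $p\ge2$ and $\Theta^*=(\Sigma^*)^{-1}$. Let $\widehat\Sigma=n^{-1}\sum_kX^{(k)}(X^{(k)})^T$ and $W=\widehat\Sigma-\Sigma^*$. For $\lambda>0$, define
$$\widehat\Theta_\lambda=\arg\min_{\Theta\succ0}\Big\{\operatorname{tr}(\Theta\widehat\Sigma)-\log\det\Theta+\lambda\sum_{x\ne y}|\Theta_{xy}|\Big\}.$$
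When $\widehat\Sigma$ has positive diagonal, the minimizer exists, is unique, and is characterized by
$$\widehat\Theta_\lambda^{-1}=\widehat\Sigma+\lambda Z. \tag{2}$$
Here $Z$ is symmetric with zero diagonal, $\|Z\|_\infty\le1$, and $Z_{xy}$ is the sign of $(\widehat\Theta_\lambda)_{xy}$ at each nonzero off-diagonal entry [13, Lemma 3]. We write $E(\Theta)$ for the set of nonzero off-diagonal positions of $\Theta$.

### 2.2 Incoherence and the model class

Let $S$ be the union of $E(\Theta^*)$ and the diagonal. The *degree* of the model is the largest number of nonzero entries in a row of $\Theta^*$. With $\Gamma^*=\Sigma^*\otimes\Sigma^*$, set
$$K_{\Sigma^*}=|||\Sigma^*|||_\infty,\qquad K_{\Gamma^*}=|||(\Gamma^*_{SS})^{-1}|||_\infty,\qquad\theta_{\min}=\min_{(x,y)\in E(\Theta^*)}|\Theta^*_{xy}|.$$
The model is *$\alpha$-incoherent*, for $\alpha\in(0,1]$, if
$$|||\Gamma^*_{S^cS}(\Gamma^*_{SS})^{-1}|||_\infty\le1-\alpha. \tag{3}$$
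These are the definitions of [13].

Let $\mathcal G=\mathcal G(p,d,\alpha,k_\Sigma,k_\Gamma,\theta)$ be the class of $\alpha$-incoherent models on $p$ vertices that have degree at most $d$ and satisfy
$$\max_x\Sigma^*_{xx}\le1,\qquad K_{\Sigma^*}\le k_\Sigma,\qquad K_{\Gamma^*}\le k_\Gamma,\qquad\theta_{\min}\ge\theta.$$
Our results are stated in terms of
$$\bar n=\Big(\frac{k_\Sigma k_\Gamma d}{\alpha^2}+\frac{k_\Gamma}{\alpha\theta}\Big)^2\log p. \tag{4}$$

## 3 Main results and some consequences

### 3.1 Necessary conditions

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there are constants $c_0,C_0>0$, depending only on $\varepsilon$, with the following property. Suppose that*
$$0<\alpha\le\tfrac12,\qquad\min\{d,k_\Sigma,k_\Gamma\}\ge C_0,\qquad0<\theta\le\frac1d,\qquad p\ge C_0\,d\,\big(k_\Sigma\sqrt{k_\Gamma}\big)^{1+\varepsilon}. \tag{5}$$
*Then $\mathcal G$ contains a model with $|||\Theta^*|||_\infty\le\sqrt{k_\Gamma}$ such that, for every $n\le c_0\bar n$,*
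$$\mathbb P\big[E(\widehat\Theta_\lambda)=E(\Theta^*)\text{ for some }\lambda>0\big]\le\frac1p.$$

The theorem covers every rule for choosing $\lambda$, and it does not ask that signs be recovered. Some lower bound on $p$ is unavoidable, since $K_{\Sigma^*}\le p$ throughout $\mathcal G$. For fixed $d$ and $k_\Gamma$, condition (5) allows $k_\Sigma$ to be as large as a multiple of $p^{1/(1+\varepsilon)}$.

### 3.2 Matching sufficient conditions

**Theorem 2.** *There are absolute constants $C,C'$ such that the following holds for every class $\mathcal G$ and every model in it. If $n\ge C\bar n$ and $\lambda=C'\alpha^{-1}\sqrt{(\log p)/n}$, then $\widehat\Theta_\lambda$ has the same signed support as $\Theta^*$ with probability at least $1-1/p$.*

We do not claim Theorem 2 as new. It is a version, in the parameters of [13], of Theorem 3.8 of Graczyk et al. [6]. We include a proof because it follows quickly from a lemma that Theorem 1 needs.

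Together, the theorems identify $\bar n$ as the worst-case sample size throughout the range (5). The powers $K_{\Sigma^*}^6K_{\Gamma^*}^4$ in (1) can thus be lowered to $K_{\Sigma^*}^2K_{\Gamma^*}^2$, and no further.

### 3.3 Graphs of bounded degree

**Corollary 1.** *For each $\varepsilon\in(0,1)$ there are constants $d$ and $k_\Gamma$ such that the following holds for all large $p$. Consider the $\frac12$-incoherent models on $p$ vertices with variances at most one, degree at most $d$, $K_{\Gamma^*}\le k_\Gamma$ and $\theta_{\min}\ge1/d$.*

*(a) For one such model and every $n\le p^{2-\varepsilon}$, with probability at least $1-1/p$, no value of $\lambda$ recovers the graph.*

*(b) The graph of that model is recovered from $O(\log p)$ samples, with probability at least $1-1/p$, by linear programming followed by thresholding.*

*(c) For every such model, $O(p^2\log p)$ samples suffice for the graphical Lasso.*

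*Proof.* For (a), apply Theorem 1 with $\varepsilon/2$ in place of $\varepsilon$, with $d=k_\Gamma=\lceil C_0\rceil$, and with $k_\Sigma$ a small multiple of $p^{1/(1+\varepsilon/2)}$. The claim follows because $2/(1+\varepsilon/2)>2-\varepsilon$. For (c), apply Theorem 2 with $k_\Sigma=p$.

Part (b) uses the CLIME estimator and argument of Cai et al. [2]. Let $M=\sqrt{k_\Gamma}$, and suppose that $\|W\|_\infty\le\eta$. Let $\widehat\beta$ minimize $\|\beta\|_1$ subject to $\|\widehat\Sigma\beta-e_x\|_\infty\le M\eta$. The vector $\Theta^*e_x$ is feasible, so $\|\widehat\beta\|_1\le M$. Hence $\|\Sigma^*\widehat\beta-e_x\|_\infty\le2M\eta$, and $\|\widehat\beta-\Theta^*e_x\|_\infty\le2M^2\eta$. Thresholding at $1/(2d)$ succeeds once $\eta$ is a small constant, which takes $O(\log p)$ samples by Lemma 3(a) below. ∎

In the model of part (a), $|||\Theta^*|||_\infty$ is bounded. Therefore the smallest eigenvalue of $\Sigma^*$ and all nonzero partial correlations are bounded away from zero.

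### 3.4 Dependence on the incoherence parameter

**Corollary 2.** *Theorem 1(b) of [13] is false as stated, even for Gaussian data in a fixed dimension. No sufficient sample size for $\mathcal G$ can be $o(\alpha^{-4})$ as $\alpha\to0$ with the other parameters fixed in the range (5).*

*Proof.* Fix $p,d,k_\Sigma,k_\Gamma,\theta$ as in (5), whose conditions on these parameters do not involve $\alpha$. Theorem 1(b) of [13], with the sub-Gaussian tail function of that paper and confidence parameter $3$, asserts that a specified $\lambda$ recovers the graph with probability at least $1-1/p$ whenever $n\ge C\alpha^{-2}$. Here $C$ does not depend on $\alpha$. Our Theorem 1 gives a model in $\mathcal G$ for which this probability is at most $1/p$ whenever $n\le c\alpha^{-4}$. For small $\alpha$ the two ranges overlap. ∎

Thus the gap found in [6] cannot be closed without weakening the statement.

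## 4 Proofs of main results

The proof of Theorem 1 traps $\lambda$ between incompatible bounds. Write
$$\delta=\sqrt{(\log p)/n}.$$
One group of components of our model forces $\lambda\gtrsim\delta/\alpha$, since otherwise noise creates a false edge. A second group forces $\lambda\lesssim\theta/k_\Gamma$, since otherwise a weak edge is lost. Most of the work goes into a third group, in which second-order bias creates a false edge unless $\lambda\lesssim\alpha/(k_\Sigma k_\Gamma d)$.

We fix $\varepsilon$. Except in Lemma 3 and Section 4.4, where they are absolute, $c$ and $C$ denote positive constants that depend only on $\varepsilon$ and may change from line to line.

### 4.1 Tangent space formulation

Let $\Sigma\succ0$, and suppose that $\Theta=\Sigma^{-1}$ is supported on a symmetric set $S$ containing the diagonal. We allow $\Theta$ to vanish on part of $S$. Define
$$\mathcal T=\{\Sigma\Delta\Sigma:\ \Delta_{S^c}=0\},$$
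where $\Delta$ need not be symmetric.

Let $\Gamma=\Sigma\otimes\Sigma$. Since $\Gamma_{SS}$ is invertible, each matrix $Y$ agrees on $S$ with exactly one element $\Pi Y$ of $\mathcal T$. The map $\Pi$ is linear and commutes with transposition. It satisfies $(\Pi Y)_{S^c}=\Gamma_{S^cS}\Gamma_{SS}^{-1}Y_S$, so (3) is equivalent to
$$\|H_{S^c}\|_\infty\le(1-\alpha)\|H_S\|_\infty\quad\text{for all }H\in\mathcal T. \tag{6}$$
If $H=\Sigma\Delta\Sigma\in\mathcal T$, then $\Gamma_{SS}^{-1}H_S=\Delta_S$ and $\Delta=\Theta H\Theta$. Hence (6) implies
$$|||\Gamma_{SS}^{-1}|||_\infty\le|||\Theta|||_\infty^2. \tag{7}$$

### 4.2 Auxiliary results

#### 4.2.1 Second-order expansion

Given weights $\omega_x\ge1$, define
$$\|Y\|_\omega=\max_{x,y}\frac{|Y_{xy}|}{\min\{\omega_x,\omega_y\}}.$$

**Lemma 1** (Expansion). *In the setting of Section 4.1, suppose that*

*(i) $\|\Pi Y\|_\omega\le\|Y\|_\omega$ for all $Y$;*

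*(ii) $\sum_y|(H\Theta)_{xy}|\,\omega_y\le L\,\omega_x\|H\|_\omega$ for all $H\in\mathcal T$ and all $x$.*

*Let $\widetilde\Theta\succ0$ be supported on $S$. Put $Y=\widetilde\Theta^{-1}-\Sigma$ and $H=\Pi Y$, and assume that $\|H\|_\omega\le r\le1/(8L)$. Then $Y=H'+R$, where $H'=\Sigma(\Theta-\widetilde\Theta)\Sigma\in\mathcal T$ and*
$$\|H'\|_\omega\le2r,\qquad\|R\|_\omega\le6Lr^2,\qquad\|R-H\Theta H\|_\omega\le30L^2r^3.$$

The proof, in Appendix A, adapts the fixed-point argument of [13]. Like [6], it measures a perturbation $\Delta$ through $\Sigma\Delta\Sigma$. The lower bound needs the weights and the explicit quadratic term.

#### 4.2.2 Construction of the hard component

Fix an integer $D\ge8^5$ with $D\le(D/8)^{1+\varepsilon}$. The component $\mathcal M(h,q,\alpha)$ depends on $\alpha\in(0,\frac12]$ and on integers $q\ge1$ and $h\ge h_0$, where $h_0$ is a large constant. Set
$$\rho=\frac18,\qquad N=D^h,\qquad\tau=\rho^{2h},\qquad\kappa=\frac1{32\tau},\qquad\Lambda_h=N^2\tau=(D/8)^{2h}.$$

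**Trees.** Take the complete $D$-ary tree of height $2h$, with correlation $\rho$ on each edge. Label its leaves $(i,j)\in[N]^2$, where $i$ identifies the ancestor at depth $h$. Attach $16$ extra children to the root, with edge correlation $\rho'\in[\frac1{32},\frac18]$ chosen so that
$$16w=1-\alpha,\qquad\text{where }w=\frac{\rho'}{1+15\rho'^2}.$$
Such a $\rho'$ exists by continuity. Consider the Gaussian Markov field on this tree with unit variances. Its covariances are products of edge correlations along paths. Let $U$ and $V$ be two copies, with roots $u$ and $v$, and let $F$ be the set of extra children of $v$.

**Expanders.** Let $m=10^6$. Let $A$ be the adjacency matrix of an $m$-regular graph on $[N]$ with girth at least five, whose eigenvalues other than the largest are at most $2\sqrt m$ in absolute value. Such a graph exists for all large $N$. Indeed, a uniformly random $m$-regular graph has the eigenvalue property with probability tending to one [4], and the girth property with probability tending to a positive limit [1]. Put
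$$G=\Big(I-\big(1-\tfrac1\kappa\big)\frac Am\Big)^{-1}.$$
For $j\in[N]$ and $t\in[q]$, let $B_{j,t}$ be a copy of $N(0,G)$.

The *blocks* $U$, $V$ and $B_{j,t}$ are mutually independent. Together they form the *core*, whose covariance $\Sigma_0$ and concentration matrix $\Theta_0$ are block diagonal.

**Links.** We call the following pairs $(x,y)$, and their transposes, *links*:

- $x$ is the leaf $(i,j)$ of $U$ or of $V$, and $y$ is vertex $i$ of $B_{j,t}$, for any $i,j,t$;
- $x=u$ and $y\in F$.

Let $S_0$ consist of the diagonal, the edges within blocks, and the links.

**Ears.** For each pair $(x,y)$ in the list above, add a new vertex $o$, called an *ear*, with
$$X_o=\beta_o^TX+\xi_o,\qquad\beta_o=\frac{e_x}{16q}+\frac{e_y}{16}.$$
The $\xi_o$ are standard Gaussians, independent of each other and of the core. This completes $\mathcal M(h,q,\alpha)$. Its concentration matrix is
$$\Theta=\begin{pmatrix}\Theta_0&0\\0&0\end{pmatrix}+\sum_o(e_o-\beta_o)(e_o-\beta_o)^T. \tag{8}$$
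Each link is therefore an edge of positive weight $1/(256q)$, although its endpoints are independent.

Here is the idea behind the construction. By (2), the penalty moves the fitted covariance on every link from $0$ to $+\lambda$. A path from $u$ to $v$ through an expander uses two links, so these paths have no first-order effect on the pair $(u,v)$, and condition (3) does not detect them. Their second-order effects all have the same sign. The total is large because the trees are far above the Kesten–Stigum threshold $D\rho^2=1$ [9]. The expanders, which are nearly singular, raise it to the largest possible order $q\Lambda_h\lambda^2$. Finally, the links between $u$ and $F$ use up all but $\alpha\lambda$ of the slack that (2) allows at $(u,v)$.

Define
$$\zeta=e_v-w\sum_{f\in F}e_f,\qquad\ell(Y)=e_u^TY\zeta.$$
The variable $\zeta^TX$ is the residual from regressing $X_v$ on $X_F$. It is independent of $X_u$ and has variance $\sigma^2=1-(1-\alpha)\rho'\ge7/8$. Also $\|\zeta\|_1\le2$.

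**Lemma 2** (Hard component). *There are constants $h_0$, $c_1>0$ and $C_1\ge2$, depending only on $\varepsilon$, such that the model $\mathcal M(h,q,\alpha)$, with covariance $\Sigma=\Theta^{-1}$, has the following properties.*

*(a) It is $\alpha$-incoherent. It has at most $C_1q\Lambda_h^{1+\varepsilon}$ vertices, degree at most $2q+C_1$, and variances at most $2$. Moreover,*
$$|||\Theta|||_\infty\le C_1,\qquad|||\Sigma|||_\infty\le C_1\Lambda_h,\qquad\theta_{\min}\ge c_1/q.$$

*(b) Suppose that $\widehat\Theta$ satisfies (2) with input $\Sigma+W$ and penalty $\lambda$, and that $E(\widehat\Theta)\subseteq E(\Theta)$. If $\|W\|_\infty\le\eta$ and*
$$(\lambda+\eta)\max\{q,\Lambda_h\sqrt q\}\le c_1, \tag{9}$$
*then*
$$\alpha\lambda+\ell(W)\ge q\Lambda_h\,(c_1\lambda^2-C_1\eta^2). \tag{10}$$

The proof is in Appendix B.

#### 4.2.3 Control of the noise

**Lemma 3** (Sampling noise). *There are absolute constants $C_2,c>0$ such that:*

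*(a) If $C_2\delta\le1$, then with probability at least $1-1/(4p)$ we have $|W_{xy}|\le C_2\delta\sqrt{\Sigma^*_{xx}\Sigma^*_{yy}}$ for all $x,y$.*

*(b) If $\xi,\xi'$ are independent standard Gaussian vectors in $\mathbb R^n$, then $\mathbb P[\xi^T\xi'/n\ge\delta/2]\ge c\,p^{-1/2}$.*

*Proof.* For Gaussian variables with unit variances, Lemma 1 of [13] gives $\mathbb P[|W_{xy}|>t]\le4e^{-nt^2/3200}$ for $0<t<40$. Part (a) follows by rescaling and a union bound.

For (b), the Paley–Zygmund inequality gives $\|\xi\|_2^2\ge n/2$ with probability at least $1/12$. Given such a $\xi$, the variable $\xi^T\xi'/n$ is a centered Gaussian with variance at least $1/(2n)$. It exceeds $\delta/2$ with probability at least $\mathbb P[N(0,1)\ge\sqrt{(\log p)/2}]\ge c\,p^{-1/2}$. ∎

### 4.3 Proof of Theorem 1

**The model.** Put $s=C_1/\sqrt{k_\Gamma}$ and $q=\lfloor d/4\rfloor$. Let $h_1$ be the largest integer with $C_1s\Lambda_{h_1}\le k_\Sigma$. By taking $C_0$ large, we may assume that $h_1\ge h_0$, that $s$ is smaller than any given constant, and that $q$ and $p$ are larger than any given constant.

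The model consists of the following independent components.

1. There are $\lfloor p/8\rfloor$ pairs with concentration matrix $\begin{pmatrix}1/s&\theta\\\theta&1/s\end{pmatrix}$.
2. There are $\lfloor p/(4C_1\Lambda_{h_0}^{1+\varepsilon})\rfloor$ copies of $\mathcal M(h_0,1,\alpha)$, with covariance multiplied by $1/2$.
3. For each $h=h_0,\dots,h_1$, there is one copy of $\mathcal M(h,q,\alpha)$, with covariance multiplied by $s$.

By (5) and Lemma 2(a), each group has at most $p/4$ vertices. We add isolated standard Gaussian variables to reach dimension $p$.

Condition (6) is preserved by multiplying a covariance by a scalar and by taking independent unions, so the model is $\alpha$-incoherent. We have $|||\Theta^*|||_\infty\le C_1/s=\sqrt{k_\Gamma}$, and so $K_{\Gamma^*}\le k_\Gamma$ by (7). Lemma 2(a) gives the required bounds on the variances, the degree and $K_{\Sigma^*}$. The edge weights in groups 2 and 3 are at least $\min\{2c_1,c_1/(qs)\}\ge1/d\ge\theta$. Hence the model belongs to $\mathcal G$.

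If $\widehat\Theta_\lambda$ has the correct graph, it is block diagonal, and (2) holds on each component. On a component whose covariance was multiplied by $a$, dividing (2) by $a$ gives the same equation for the unscaled model with penalty $\lambda/a$. When we apply Lemma 2 to a component, $W$ denotes its unscaled noise.

**Three events.** For every $n\ge1$, each of the following events has probability at least $1-1/(4p)$.

- $\mathcal E_1$: some pair $(x,y)$ in group 1 has $|\widehat\Sigma_{xy}|\le2\theta s^2+s\delta$.
- $\mathcal E_2$: some $x,y$ in different components have $|\widehat\Sigma_{xy}|\ge\delta/4$.
- $\mathcal E_3$: some copy in group 2 has $\ell(W)\le-\delta/4$.

For $\mathcal E_1$, each pair has $|\Sigma^*_{xy}|\le2\theta s^2$ and $\operatorname{var}(X_xX_y)\le4s^2$. By Chebyshev's inequality it violates the bound with probability at most $4/\log p\le1/2$, and the pairs are independent.

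For $\mathcal E_2$, split the roots $u$ of the copies in group 2 into disjoint pairs. For $\mathcal E_3$, note that $\ell(W)$ is distributed as $\sigma\,\xi^T\xi'/n$, which is symmetric about zero. In both cases Lemma 3(b) applies to at least $cp$ independent trials, so the event fails with probability at most $e^{-c\sqrt p}$.

Suppose now that these events hold and that $E(\widehat\Theta_\lambda)=E(\Theta^*)$ for some $\lambda$.

**Step 1: the weak edges.** Between different components $\widehat\Theta_\lambda^{-1}$ vanishes, so (2) and $\mathcal E_2$ give $\lambda\ge\delta/4$. On a pair in group 1, the off-diagonal entries of $\widehat\Theta_\lambda$ and of its inverse have opposite signs. Hence (2) forces $\lambda<|\widehat\Sigma_{xy}|$. By $\mathcal E_1$, we get $\lambda\le2\theta s^2+4s\lambda$. For $s\le1/8$, this yields
$$\delta/4\le\lambda\le4\theta s^2. \tag{11}$$

If $\delta>16\theta s^2$, recovery is therefore impossible on $\mathcal E_1\cap\mathcal E_2$, and we are done. Otherwise $\delta$ is small, and we also impose the event of Lemma 3(a). The four events hold together with probability at least $1-1/p$. On them, each component in groups 2 and 3 has unscaled noise at most $\eta=2C_2\delta$.

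**Step 2: a lower bound on $\lambda$.** Apply Lemma 2(b), with penalty $2\lambda$, to the copy given by $\mathcal E_3$. Condition (9) follows from (11) because $s$ is small. Since $\delta$ is small, (10) gives
$$2\alpha\lambda\ge\delta/4-C_1\Lambda_{h_0}\eta^2\ge\delta/8.$$
Thus
$$\delta\le16\alpha\lambda. \tag{12}$$

**Step 3: an upper bound on $\lambda$.** The components in group 3 have penalty $\lambda'=\lambda/s$. By (12), $\eta\le32C_2s\alpha\lambda'$. For small $s$, it follows that $|\ell(W)|\le2\eta\le\alpha\lambda'$ and $C_1\eta^2\le c_1\lambda'^2/2$. Lemma 2(b) therefore shows that, for $h_0\le h\le h_1$,
$$2\lambda'\max\{q,\Lambda_h\sqrt q\}\le c_1\quad\Longrightarrow\quad\lambda'\le\frac{4\alpha}{c_1q\Lambda_h}. \tag{13}$$

By (11), $\lambda'q\le4\theta sq\le s$. Hence $2\lambda'q\le c_1$, and the hypothesis of (13) holds at $h=h_0$. If the conclusion holds at $h$, then
$$2\lambda'\Lambda_{h+1}\sqrt q\le\frac{8\alpha(D/8)^2}{c_1\sqrt q}\le c_1,$$
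because $q$ is large. So the hypothesis holds at $h+1$, and by induction the conclusion holds at $h_1$. Since $\Lambda_{h_1}\ge c\,k_\Sigma/s$, we obtain
$$\lambda\le\frac{C\alpha s^2}{k_\Sigma d}. \tag{14}$$

Combining (11), (12) and (14) with $s^2=C_1^2/k_\Gamma$ gives
$$\sqrt{\frac{\log p}n}\le C\min\Big\{\frac{\alpha^2}{k_\Sigma k_\Gamma d},\ \frac{\alpha\theta}{k_\Gamma}\Big\}.$$
This contradicts $n\le c_0\bar n$ when $c_0$ is small. ∎

### 4.4 Proof of Theorem 2

We use the primal-dual witness method of [13]. Let $\eta=C_2\delta$, $\lambda=4\eta/\alpha$ and $L=k_\Sigma k_\Gamma d$. We have $L\ge1$, because $K_{\Sigma^*}\ge\Sigma^*_{xx}$ and $K_{\Gamma^*}\ge(\Sigma^*_{xx})^{-2}$. If $n\ge C\bar n$ with $C$ large, then
$$\lambda\le\frac\alpha{40L},\qquad\frac{10k_\Gamma\eta}\alpha<\theta,$$
and Lemma 3(a) gives $\|W\|_\infty\le\eta$ with probability at least $1-1/p$.

Let $\widetilde\Theta$ minimize the penalized objective over matrices supported on $S$. It satisfies (2) on $S$. Hence $Y=\widetilde\Theta^{-1}-\Sigma^*$ has $\|Y_S\|_\infty\le r$, where $r=\lambda+\eta\le5\lambda/4$.

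Lemma 1 applies with $\omega\equiv1$. Condition (i) follows from (6). Condition (ii) holds because, for $H=\Sigma^*\Delta\Sigma^*\in\mathcal T$, we have $H\Theta^*=\Sigma^*\Delta$ and $|||\Delta|||_\infty\le dk_\Gamma\|H\|_\infty$. Since $Y=\Pi Y+R-\Pi R$, we find
$$\|(\widetilde\Theta^{-1}-\widehat\Sigma)_{S^c}\|_\infty\le(1-\alpha)r+12Lr^2+\eta\le\Big(1-\frac\alpha2\Big)\lambda+19L\lambda^2<\lambda.$$
Thus $\widetilde\Theta$ satisfies (2) everywhere and equals $\widehat\Theta_\lambda$. Finally,
$$\|\widetilde\Theta-\Theta^*\|_\infty\le k_\Gamma\|H'\|_\infty\le10k_\Gamma\eta/\alpha<\theta,$$
so every edge has the correct sign. ∎

## 5 Discussion

We have determined, up to constants and over the range (5), how many samples the graphical Lasso needs under the assumptions of [13]. The answer improves on (1) in $K_{\Sigma^*}$ and $K_{\Gamma^*}$, and it is necessarily worse in $\alpha$. It also shows that incoherence, bounded degree and strong edges do not by themselves allow this estimator to work when $p\gg n$.

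The result is a worst-case statement. Its constants are large, and in Corollary 1 the degree grows as $\varepsilon\to0$. It would be interesting to know the largest possible exponent of $p$ for a given small degree. Theorem 1 also leaves open the range $\theta>1/d$, and it concerns the support of $\widehat\Theta_\lambda$ itself. We make no claim about thresholded or reweighted versions of the estimator.

## Appendix A: Proof of Lemma 1

Let $H_0,\dots,H_k\in\mathcal T$ be symmetric. Start from $|(H_k)_{xy}|\le\omega_x\|H_k\|_\omega$ and apply (ii) $k$ times. This bounds entry $(x,y)$ of $H_0\Theta H_1\cdots\Theta H_k$ by $\omega_xL^k\prod_i\|H_i\|_\omega$. Transposing gives the same bound with $\omega_y$. Therefore
$$\|H_0\Theta H_1\cdots\Theta H_k\|_\omega\le L^k\prod_i\|H_i\|_\omega. \tag{15}$$

Let $\mathcal B$ be the set of symmetric $J\in\mathcal T$ with $\|J\|_\omega\le2r$. For $J\in\mathcal B$, define $R(J)=\sum_{k\ge1}(J\Theta)^kJ$. Since $2Lr\le1/4$, inequality (15) gives
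$$\|R(J)\|_\omega\le6Lr^2\le r,\qquad\|R(J)-J\Theta J\|_\omega\le11L^2r^3.$$
By (i), the continuous map $J\mapsto H-\Pi R(J)$ sends $\mathcal B$ into itself. Brouwer's theorem provides a fixed point $J$.

The matrix $\Delta=\Theta J\Theta$ is symmetric and supported on $S$. By (ii), $\Sigma\Delta=J\Theta$ has spectral radius at most $1/4$. Hence $\Theta'=\Theta-\Delta$ is positive definite, and
$$\Theta'^{-1}=\Sigma+J+R(J).$$
By the fixed-point equation, $\Theta'^{-1}$ agrees with $\widetilde\Theta^{-1}$ on $S$. Both $\Theta'$ and $\widetilde\Theta$ are supported on $S$, so
$$\operatorname{tr}\big[(\Theta'-\widetilde\Theta)(\Theta'^{-1}-\widetilde\Theta^{-1})\big]=0.$$
Strict convexity of $-\log\det$ now gives $\Theta'=\widetilde\Theta$; this is Dempster's uniqueness property [3]. Thus $H'=J$ and $R=R(J)$.

Finally, $\|J-H\|_\omega\le6Lr^2$, so (15) gives $\|J\Theta J-H\Theta H\|_\omega\le18L^2r^3$. The last bound of the lemma follows. ∎

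## Appendix B: Proof of Lemma 2

We write $\Lambda=\Lambda_h$. For a block $I$, we write $\Sigma_I$ and $\Theta_I$ for the corresponding diagonal blocks of $\Sigma_0$ and $\Theta_0$. Let $\mathcal T_0$ and $\Pi_0$ be the objects of Section 4.1 for $(\Sigma_0,S_0)$.

### B.1 Estimates for the expander

Put $P=A/m$, $b=1-1/\kappa$ and $\mu=2/\sqrt m=1/500$. Then $G=\sum_{k\ge0}b^kP^k$ is entrywise nonnegative, and $G\mathbf 1=\kappa\mathbf 1$. Every entry of $P^k$ is at most $1/N+\mu^k$. We have
$$(G^2-I)+(GAG-A)=\sum_{k\ge1}(k+1)b^k\,(P^k+mP^{k+1}).$$

The term $2bmP^2$, which belongs to $GAG-A$, has diagonal entries at most $2$. By the girth assumption, its off-diagonal entries are at most $2/m$. The sum of all other terms has entries at most
$$\frac{(1+m)\kappa^2}N+\sum_{k\ge1}(k+1)\mu^k+m\sum_{k\ge2}(k+1)\mu^{k+1}\le(1+m)8^{-h}+16\mu.$$
For large $h_0$ and any $t_0,t_1\ge0$, we conclude that
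$$t_0(G^2-I)+t_1(GAG-A)\le2t_1I+\frac{\max\{t_0,t_1\}}{20}\mathbf 1\mathbf 1^T. \tag{16}$$
In particular, $0\le G-I\le G^2-I\le\frac1{20}\mathbf 1\mathbf 1^T$.

For $k\ge k_0=\lceil\log_2N\rceil$, the entries of $P^k$ are at most $2/N$. So every vector $f\ge0$ satisfies
$$\|Gf\|_\infty\le k_0\|f\|_\infty+\frac{2\kappa}N\sum_if_i. \tag{17}$$

### B.2 Incoherence of the core

Let $H=\Sigma_0\Delta\Sigma_0\in\mathcal T_0$. For blocks $I,J$ we have $H_{IJ}=\Sigma_I\Delta_{IJ}\Sigma_J$. We prove (6) separately for each pair of blocks. Assume that the entries of $H_{IJ}$ in $S_0$ are at most one in absolute value. If $I\ne J$ and no link joins them, then $H_{IJ}=0$. Up to transposition, four cases remain.

**Case 1: a tree with itself.** Let $x\ne y$ be nonadjacent, and let $z$ be an interior vertex of the path between them. The vectors $\Sigma_I(e_x-\Sigma_{xz}e_z)$ and $\Sigma_I(e_y-\Sigma_{yz}e_z)$ are supported on different components of the tree with $z$ removed. The matrix $\Delta$ has no entries joining these components, so
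$$(e_x-\Sigma_{xz}e_z)^TH(e_y-\Sigma_{yz}e_z)=0.$$
Hence $|H_{xy}|\le(2\rho+\rho^2)\|H_{II}\|_\infty\le\frac13\|H_{II}\|_\infty$. It follows that $\|H_{II}\|_\infty\le1$, and then that $|H_{xy}|\le1/3$.

**Case 2: an expander with itself.** Let $t_0$ and $t_1$ be the largest absolute diagonal and off-diagonal entries of $\Delta_{II}$, and let $t=\max\{t_0,t_1\}$. Since $G-I\ge0$, the matrix $|H_{II}-\Delta_{II}|$ is bounded by the left side of (16). Thus
$$t_1\le1+t/20,\qquad t_0\le1+2t_1+t/20,$$
which gives $t\le4$. The entries of $H_{II}$ outside $S_0$ are therefore at most $t/20\le1/5$ in absolute value.

**Case 3: $U$ with $V$.** Here $\Delta_{UV}$ is supported on $\{u\}\times F$. Let $a\in\mathbb R^F$ be its entries there, so that $H_{yz}=\Sigma_{yu}\Sigma_{zF}a$. The values of $H$ on the links form the vector $g=\Sigma_{FF}a$.

If $z\in F$ and $y\ne u$, then $|H_{yz}|=|\Sigma_{yu}g_z|\le\rho$. If $z\notin F$, then $\Sigma_{zF}=\Sigma_{zv}\,w\mathbf 1^T\Sigma_{FF}$, and so
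$$|H_{yz}|=|\Sigma_{yu}\Sigma_{zv}\,w\mathbf 1^Tg|\le16w=1-\alpha.$$

**Case 4: a tree with $B_{j,t}$.** Let $a_i$ be the entry of $\Delta$ on the link from leaf $(i,j)$ to vertex $i$. For a vertex $y$ of the tree, put $f_y(i)=\Sigma_{y,(i,j)}$. Then
$$H_{y,i'}=\sum_if_y(i)\,a_i\,G_{ii'}. \tag{18}$$
The values of $H$ on the links form the vector $\Phi a$, where $\Phi_{i'i}=\Sigma_{(i',j),(i,j)}G_{ii'}$. Leaves with $i\ne i'$ have covariance at most $\tau$, so $|||\Phi-I|||_\infty\le\frac1{20}+\tau\kappa\le\frac1{10}$. Consequently,
$$\|a\|_\infty\le\tfrac{10}9,\qquad\Phi^{-1}\mathbf 1\ge\tfrac89\mathbf 1. \tag{19}$$

First let $y$ have depth at most $h$; this includes the extra children of the root. For $0\le k\le h$, at most $ND^{-k}$ of the leaves $(i,j)$, $i\in[N]$, have their last common ancestor with $y$ at depth $k$. Each of these has $f_y(i)\le\rho^{2h-k}$. Thus $\|f_y\|_\infty\le\rho^h$ and $N^{-1}\sum_if_y(i)\le2\tau$. By (17), for large $h_0$,
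$$\|Gf_y\|_\infty\le k_0\rho^h+4\kappa\tau\le\tfrac16.$$

Next let $y$ lie strictly below the depth-$h$ vertex $y_0$ with label $i_0$. Then $f_y\le f_{y_0}+f_y(i_0)e_{i_0}$. If $(y,i')$ is not a link, then either $f_y(i_0)\le\rho$ or $i'\ne i_0$. In both cases $f_y(i_0)G_{i_0i'}\le1/6$.

Hence $(Gf_y)_{i'}\le1/3$ at every pair that is not a link. By (18) and (19), $|H_{y,i'}|\le10/27$ at such pairs.

Since $\alpha\le1/2$, condition (6) holds for every pair of blocks.

### B.3 Proof of part (a)

**Incoherence.** Let $S$ be the support of (8). Let $H=\Sigma\Delta\Sigma\in\mathcal T$ satisfy $\|H_S\|_\infty\le1$.

The core rows of $\Sigma$ form the matrix $\Sigma_0Q$, where $Q$ has column $e_x$ for a core vertex $x$ and column $\beta_o$ for an ear $o$. So the core block of $H$ equals $\Sigma_0(Q\Delta Q^T)\Sigma_0$. Each ear is adjacent only to the endpoints of its link, so $Q\Delta Q^T$ is supported on $S_0$. The core block of $H$ thus lies in $\mathcal T_0$. By Section B.2, its entries outside $S_0$ are at most $1-\alpha$ in absolute value.

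Now let $o$ be the ear of the link $(x,y)$, and let $z\notin\{o,x,y\}$. Let $\gamma$, supported on $\{x,y\}$, be the coefficient vector in the regression of $X_z$ on $(X_x,X_y)$. These two variables are independent and have variances at least one. We claim that $\|\gamma\|_1\le1/8$.

- If $z$ is in the core, then $X_z$ is correlated with at most one of them, with covariance at most $1/8$.
- If $z$ is an ear, the claim follows from $\|\beta_z\|_1\le1/8$, because the regression vector of any core variable has $\ell_1$-norm at most one.

We have $\Sigma(e_o-\beta_o)=e_o$. The vector $\Sigma(e_z-\gamma)$ vanishes on $\{o,x,y\}$, which contains the support of row $o$ of $\Delta$. Therefore
$$(e_o-\beta_o)^TH(e_z-\gamma)=0,$$
and $|H_{oz}|\le(\frac18+\frac18+\frac1{64})\|H\|_\infty\le\frac13\|H\|_\infty$. The same bound holds for $H_{zo}$. It follows that $\|H\|_\infty\le1$, and then that these entries are at most $1/3$ in absolute value. This proves (6).

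**The other bounds.** There are at most $CqN^2\le Cq\Lambda^{1+\varepsilon}$ vertices. A leaf $(i,j)$ has $2q+2$ nonzero entries in its row of $\Theta$, and every other vertex has at most $C$. The variances are at most $2$ by construction.

A tree edge with correlation $\rho_e$ has weight $-\rho_e/(1-\rho_e^2)$, and the diagonal entry of a tree block at $x$ is $1+\sum_{e\ni x}\rho_e^2/(1-\rho_e^2)$. An expander edge has weight $-b/m$. Together with (8), these formulas give $|||\Theta_0|||_\infty\le C$, $|||\Theta|||_\infty\le C$ and $\theta_{\min}\ge c/q$.

Grouping vertices by their last common ancestor with a given vertex shows that each row sum of a tree covariance is at most
$$16+\sum_{l\ge0}\rho^l\sum_{k=0}^{2h}(\rho D)^k\le4\Lambda.$$
Also $\kappa\le\Lambda$, so $|||\Sigma_0|||_\infty\le4\Lambda$. Finally, $X$ is the image of the core and the independent variables $\xi_o$ under a matrix whose absolute row and column sums are at most $2$. Hence $|||\Sigma|||_\infty\le16\Lambda$.

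### B.4 Proof of part (b)

Put $r=\lambda+\eta$. By (2), $\|\widehat\Theta^{-1}-\Sigma\|_\infty\le r$.

**Signs on the links.** Let $t=\|\widehat\Theta-\Theta\|_\infty$. We have $\Theta-\widehat\Theta=\Theta(\widehat\Theta^{-1}-\Sigma)\widehat\Theta$, and $\widehat\Theta$ is supported on $S$. Hence $t\le Cr(1+qt)$. For small $c_1$, condition (9) gives $t\le Cr<1/(256q)$. So $\widehat\Theta$ is positive on every link, and $Z=1$ there. In particular,
$$\ell(Z)=Z_{uv}-16w\le\alpha. \tag{20}$$

**Reduction to the core.** Let $\widetilde\Theta$ be the inverse of the core block of $\widehat\Theta^{-1}$. It is the Schur complement obtained by eliminating the ears from $\widehat\Theta$. Eliminating an ear changes only the entries indexed by the endpoints of its link, so $\widetilde\Theta$ is supported on $S_0$. From now on we restrict $W$ and $Z$ to the core, and set
$$Y=\widetilde\Theta^{-1}-\Sigma_0=W+\lambda Z.$$

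The vector $\Sigma_V\zeta$ vanishes on $F$. Thus every $H=\Sigma_0\Delta\Sigma_0\in\mathcal T_0$ satisfies
$$H_{UV}\zeta=\Sigma_U\Delta_{UV}\Sigma_V\zeta=0,\qquad\text{and so}\qquad\ell(H)=0. \tag{21}$$

**The quadratic term.** Let $H^Z=\Pi_0Z=\Sigma_0\Delta^Z\Sigma_0$. Then $\|H^Z\|_\infty\le1$, and
$$\ell(H^Z\Theta_0H^Z)=\sum_Ie_u^TH^Z_{UI}\,\Theta_I\,H^Z_{IV}\,\zeta,$$
where the sum runs over all blocks. The term $I=U$ vanishes by (21).

For $I=V$, the row vector $e_u^TH^Z_{UV}\Theta_V$ is supported on $F$, where it equals $\mathbf 1^T\Sigma_{FF}^{-1}$. Its $\ell_1$-norm is at most $16$, so this term is at least $-32$.

For an expander $I=B$, both $\Delta^Z_{UB}$ and $\Delta^Z_{VB}$ have link entries $a=\Phi^{-1}\mathbf 1$. At every leaf $(i,j)$, the vector $\Sigma_Ue_u$ equals $\tau$ and the vector $\Sigma_V\zeta$ equals $\sigma^2\tau$. By (19), the term is
$$e_u^T\Sigma_U\Delta^Z_{UB}\,G\,\Delta^Z_{BV}\Sigma_V\zeta=\sigma^2\tau^2a^TGa\ge\tfrac78\big(\tfrac89\big)^2\tau^2N\kappa\ge\frac{\tau N}{64}.$$
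There are $qN$ expanders, so
$$\ell(H^Z\Theta_0H^Z)\ge\frac{q\Lambda}{64}-32\ge\frac{q\Lambda}{128}. \tag{22}$$

**The remainder.** We apply Lemma 1 to $(\Sigma_0,S_0)$, with $\omega_x=\sqrt q$ on the trees and $\omega_x=1$ on the expanders. Condition (i) holds because the weights are constant on blocks and Section B.2 treats each pair of blocks separately.

To check (ii), let $H=\Sigma_0\Delta\Sigma_0\in\mathcal T_0$ have $\|H\|_\omega\le1$. From $\Delta_{IJ}=\Theta_IH_{IJ}\Theta_J$ we get $|\Delta_{xy}|\le C\min\{\omega_x,\omega_y\}$. In $S_0$, a tree vertex has at most $C$ neighbors in the trees and at most $q$ in the expanders. An expander vertex has at most $C$ neighbors. In both cases,
$$\sum_y|\Delta_{xy}|\,\omega_y\le C\sqrt q\,\omega_x.$$
Now $H\Theta_0=\Sigma_0\Delta$, and $\Sigma_0$ is block diagonal with row sums at most $4\Lambda$. So (ii) holds with $L=C\Lambda\sqrt q$.

Take $H=\Pi_0Y=\lambda H^Z+\Pi_0W$. Then $\|H\|_\omega\le r$, and $r\le1/(8L)$ by (9) when $c_1$ is small. Lemma 1 and (15) give $Y=H'+R$ with $H'\in\mathcal T_0$ and
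$$\|R-\lambda^2H^Z\Theta_0H^Z\|_\omega\le L(2\lambda\eta+\eta^2)+30L^2r^3.$$
For any matrix $M$ we have $|\ell(M)|\le2\sqrt q\,\|M\|_\omega$. Using (20), (21) and (22) in turn, we obtain
$$\alpha\lambda+\ell(W)\ \ge\ \ell(Y)\ =\ \ell(R)\ \ge\ q\Lambda\Big\{\frac{\lambda^2}{128}-C(\lambda\eta+\eta^2)-C\Lambda\sqrt q\,r^3\Big\}.$$

By (9), the last term in the braces is at most $2Cc_1(\lambda^2+\eta^2)$, where $C$ does not depend on $c_1$. Also $C\lambda\eta\le\lambda^2/512+128C^2\eta^2$. Choosing $c_1$ small and then $C_1$ large gives (10). ∎
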